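\documentclass{article}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{QED.}\medskip}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\mleq}{\leq_{\rm m}}
\newcommand{\Next}{{\rm Next}}

\title{Incremental Propagation of Multiset Ordering Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithms of Frisch, Hnich, Kiziltan, Miguel and Walsh for generalised
arc-consistency (GAC) on a multiset ordering constraint require that no
variable occurs twice, and take at least linear time per call. We remove the
restriction and make propagation incremental. For vectors of total length $N$
over the values $0,\ldots,d$, we maintain GAC down a whole branch of search
with $q$ bound changes in deterministic time $O(N+kd+q)$ on a word RAM. Here
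$k\le\sqrt{2N}$ counts the distinct net multiplicities of the variables, and
$k=1$ if no variable is repeated within a vector. In that case a branch costs
as much as one call did before, plus a constant per change. For arbitrary
vectors and arbitrary word-sized values, a single call takes expected time
$O(N)$, and the best expected amortised cost per change equals, up to a
constant factor, the best expected cost per key of integer sorting.
\end{abstract}

\section{Introduction}

A solver calls a propagation algorithm many times on its way down the search
tree, and often only one or two bounds have moved since the last call. The
cost of a global constraint therefore depends on how much work can be carried
from one call to the next. In this paper we study this cost for the multiset
ordering constraint $\vec x\mleq\vec y$.

The constraint was introduced by Frisch, Hnich, Kiziltan, Miguel and Walsh
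\cite{fhkmw03}. Their main result is that GAC can be enforced on two disjoint
and non-repeating vectors in time $O(N+d)$, where $N$ is their total length
and $d$ is the range of the values. For large $d$ they give an $O(N\log N)$
variant. The journal version \cite{fhkmw09} develops both algorithms, and we
know of no faster ones. Both inspect every variable at every call. With the
first, a branch containing $q$ bound changes costs $O((q+1)(N+d))$. For
lexicographic ordering, by contrast, constant amortised time per change has
long been known \cite{cb02}.

Our main result is an algorithm that maintains GAC on \emph{arbitrary}
vectors down a whole branch in deterministic time
\[ O(N+kd+q). \]
Here $k\le\sqrt{2N}$ is the number of distinct multiplicities that remain when
occurrences common to the two vectors are cancelled. In the setting of
\cite{fhkmw03,fhkmw09} we have $k=1$, so the product of $q$ and $N+d$ becomes
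a sum. The bound is optimal whenever $kd=O(N+q)$.

We also give bounds that involve neither $k$ nor $d$, for values that fit in a
machine word. A single call takes expected time $O(N)$. With arbitrary
backtracking, a change takes $O(\log N)$ time in the worst case after
$O(N\log N)$ set-up, and $q$ changes take expected time
$O((N+q)\sqrt{\log\log N})$ in all. The last bound can be improved if and only
if integers can be sorted faster.

\section{Formal Background}

Each variable $z$ has a finite non-empty domain with bounds $\min(z)$ and
$\max(z)$. Domains may have holes. After a shift, all values lie in $[0,d]$,
where $d\ge1$ and all intervals are intervals of integers. A value of a
variable is \emph{supported} if it is used in some assignment from the domains
that satisfies the constraint. To enforce GAC is to fail if there is no such
assignment, and otherwise to remove exactly the unsupported values.

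For a vector of values $\vec x$, the occurrence vector $occ(\vec x)$ gives at
index $v$ the number of times that $v$ appears. Integer vectors indexed by
$[0,d]$ are compared lexicographically, with index $d$ the most significant.
This order is preserved by adding the same vector to both sides. Writing $e_v$
for the unit vector at index $v$, we have $e_a<e_b$ for $a<b$. The multiset
ordering $\vec x\mleq\vec y$ holds iff $occ(\vec y)-occ(\vec x)\ge0$
\cite[Lemma 2]{fhkmw03}. Pairs and triples are also compared
lexicographically, from the left.

Now let $\vec x$ and $\vec y$ be vectors of variables of total length $N$. A
variable is \emph{left} if it occurs more often in $\vec x$ than in $\vec y$,
\emph{right} if it occurs more often in $\vec y$, and \emph{neutral}
otherwise. Its \emph{weight} $w(z)$, or net multiplicity, is the absolute
difference of the two counts. Let $K$ be the set of positive weights and let
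$k=\max(1,|K|)$. As $1+\cdots+|K|\le N$, we have $k\le\sqrt{2N}$. If no
variable is repeated within a vector then $k=1$, even if the vectors share
variables. A variable is \emph{open} if it is not neutral and
$\min(z)<\max(z)$.

A \emph{bound change} raises a minimum or lowers a maximum, by any amount. A
\emph{branch} is a sequence of calls to the propagation algorithm between
which domains only shrink. It ends at the first failure, if there is one. Each
call after the first receives a non-empty list of the variables whose bounds
have changed since the previous call, and knows nothing of later changes. We
write $q$ for the number of bound changes on the branch to variables of the
constraint, including those made by our own algorithm.

We use a word RAM in which a word holds a value or an address. As in
\cite{fhkmw03}, reading or tightening a bound is one step. Expected times are
over the random choices of an algorithm whose answers are always correct.

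\section{Motivating applications}

\subsection{Matrix symmetry}

Interchangeable rows of a matrix can be multiset ordered to break symmetry
\cite{fhkmw03}. Suppose that we order neighbouring rows of an $r\times n$
matrix of distinct variables. Each variable is in at most two constraints, so
our algorithm keeps each of these constraints GAC down a branch in total time
$O(r(n+d)+q)$. Shared variables also arise here. If the matrix holds the edge
colours of an undirected graph, then rows $i$ and $j$ both contain the
variable for the edge $ij$.

\subsection{Fuzzy constraints}

Branch and bound for leximin optimisation compares a vector of satisfaction
degrees with the best one found so far \cite{fhkmw03,bl09}. A variable is
repeated when one degree counts for several constraints or agents. For vectors
of equal length, $\vec x$ is leximin no greater than $\vec y$ iff
$d-\vec y\mleq d-\vec x$, where the subtraction is entry by entry. To make a
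multiset ordering strict, we add $1$ to all values and append the constant $0$
to its left hand side. This raises each of $N$, $d$ and $k$ by at most one.
Our upper bounds therefore hold for strict and leximin orderings as well.

\section{Incremental GAC algorithm for multiset ordering}

\subsection{Background}

The algorithm rests on three lemmas. The first two extend the analysis of
support in \cite{fhkmw03} to weights, and express it as one comparison that is
the same for left and right variables. The third identifies what is monotone
down a branch.

The \emph{best} value of a left variable is its minimum, and that of a right
variable is its maximum. The \emph{slack} is the vector
\[
c=\sum_{z\ \rm right}w(z)\,e_{\max(z)}-\sum_{z\ \rm left}w(z)\,e_{\min(z)}.
\]
For $a\le b$, the \emph{move} $(w,b,a)$ turns $c$ into $c-we_b+we_a$. It is
\emph{safe} if the result is at least $0$.

\begin{lemma}\label{support}
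The constraint is satisfiable iff $c\ge0$. If $c\ge0$, then every value of a
neutral variable is supported, a value $v$ of a left variable $z$ is supported
iff $(w(z),v,\min(z))$ is safe, and a value $v$ of a right variable $z$ is
supported iff $(w(z),\max(z),v)$ is safe.
\end{lemma}
\myproof
If each $z$ takes the value $v_z$, then
\[
occ(\vec y)-occ(\vec x)=\sum_{z\ \rm right}w(z)\,e_{v_z}
-\sum_{z\ \rm left}w(z)\,e_{v_z}.
\]
Each term depends on its own variable and is largest at the best value of that
variable. The maximum over all assignments is thus $c$. If one variable is
held at $v$, the maximum is $c$ when that variable is neutral, and is the
result of the stated move otherwise. \myqed

Let $\Next(v)$ be the largest $u<v$ with $c_u\ne0$, or $-1$ if there is none,
and put $c_{-1}=0$. Define
\[
\alpha=\Next(d+1),\qquad h=c_\alpha,\qquad \beta=\Next(\alpha).
\]
(This $\beta$ differs from the pointer of that name in \cite{fhkmw03}.) Then
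$c\ge0$ iff $h\ge0$. If $h\in K$, the \emph{threshold} $\theta$ is the least
$a\in[0,\alpha]$ for which $(h,\alpha,a)$ is safe. It exists because
$a=\alpha$ qualifies. If $h\notin K$, we put $\theta=0$.

\begin{lemma}\label{key}
Suppose $c\ge0$. For $w\in K$ and $a<b$, the move $(w,b,a)$ is unsafe iff
\[ (b,w,-a)>(\alpha,h,-\theta). \]
Moreover, if $h\in K$ then
\[
\theta=\begin{cases}
0&\text{if }c_\beta\ge0,\\
\beta+1&\text{if }c_\beta<-h,\text{ or if }c_\beta=-h\text{ and }
c_{\Next(\beta)}<0,\\
\beta&\text{otherwise.}
\end{cases}
\]
\end{lemma}
\myproof
We examine the leading non-zero entry after the move. If $b>\alpha$, which
includes the case $c=0$, it is $-w$. If $b<\alpha$ it is $h>0$. If $b=\alpha$
and $w\ne h$ it is $h-w$. If $b=\alpha$ and $w=h$, the result is $c'+he_a$,
where $c'=c-he_\alpha$. This increases with $a$, so the move is unsafe iff
$a<\theta$. This proves the first claim.

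If $c_\beta\ge0$ then $c'\ge0$, so $\theta=0$. Otherwise $c'$ has the negative
leading entry $c_\beta$. Then $c'+he_a$ is positive for $a>\beta$ and negative
for $a<\beta$. For $a=\beta$ its sign is that of $c_\beta+h$ or, if this is
zero, that of $c_{\Next(\beta)}$. \myqed

The \emph{key} of an open variable $z$ is $(\max(z),w(z),-\min(z))$, and the
\emph{limit} is $(\alpha,h,-\theta)$. On either side, the value of $z$ that is
hardest to support gives the move $(w(z),\max(z),\min(z))$. So when $c\ge0$,
\emph{a variable has an unsupported value iff it is open and its key exceeds
the limit}. Let such a variable have key $(b,w,-a)$. By Lemmas \ref{support}
and \ref{key}, the following \emph{pruning rule} removes exactly its
unsupported values.
\begin{itemize}
\item If $z$ is left: impose $z\le a$ if $a\ge\alpha$. Otherwise impose
$z<\alpha$ if $(\alpha,w,-a)$ exceeds the limit, and $z\le\alpha$ if it does
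not.
\item If $z$ is right: impose $z\ge b$ if $(b,w)>(\alpha,h)$, and $z\ge\theta$
otherwise.
\end{itemize}
The rule never removes a best value, so it changes neither $c$ nor the limit.
Keys and limit depend only on bounds, so the removal of an interior value
requires no call.

Finally, let $S(v)=\sum_{u\ge v}c_u$ for $v\in[0,d+1]$, so that $S(d+1)=0$.
These sums are used only in the analysis and are never stored.

\begin{lemma}\label{mono}
Down a branch, $c$ changes only by moves $(w,b,a)$ with $w>0$ and $a<b$. Such
a move lowers $S$ by $w$ on $[a+1,b]$ and leaves it unchanged elsewhere. As
long as $c\ge0$, the pair $(\alpha,h)$ never increases, and $\theta$ never
decreases while this pair stays the same.
\end{lemma}
\myproof
Raising the minimum of a left variable $z$ from $a$ to $b$ is the move
$(w(z),b,a)$. So is lowering the maximum of a right variable $z$ from $b$ to
$a$. No other change affects $c$. The effect on $S$ is immediate. Each such
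move makes $c$ smaller. Hence the position and size of its leading entry
cannot increase as a pair while $c\ge0$. Also an unsafe move stays unsafe,
which gives the claim about $\theta$. \myqed

A \emph{phase} is a maximal sequence of successful calls with the same pair
$(\alpha,h)$. By Lemma \ref{mono}, no two phases have the same pair.

\subsection{A worked example}

Take $\vec x=\la z_1,z_1,z_2,z_5\ra$ and $\vec y=\la z_3,z_3,z_4,z_5\ra$ with
\[
z_1\in[2,5],\quad z_2\in[1,5],\quad z_3\in[0,4],\quad z_4\in[0,3],\quad
z_5\in[0,5].
\]
Then $z_5$ is neutral and $K=\{1,2\}$. The table shows three calls, with $c$
and $S$ written from index $5$ down to $0$. All three have $(\alpha,h)=(4,2)$.
\begin{center}\small
\begin{tabular}{|l|l|l|c|c|}
\hline
Call & $c$ & $S$ & $\beta$ & $\theta$\\ \hline
first & $\la0,2,1,-2,-1,0\ra$ & $\la0,2,3,1,0,0\ra$ & 3 & 0\\
after $z_4=0$ & $\la0,2,0,-2,-1,1\ra$ & $\la0,2,2,0,-1,0\ra$ & 2 & 3\\
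after $z_2\ge3$ & $\la0,2,-1,-2,0,1\ra$ & $\la0,2,1,-1,-1,0\ra$ & 3 & 3\\
\hline
\end{tabular}
\end{center}
At the first call the limit is $(4,2,0)$. Only the keys of $z_1$ and $z_2$
exceed it, and both variables lose the value $5$. At the second call the limit
is $(4,2,-3)$. It is exceeded by the key $(4,2,-2)$ of $z_1$ and the key
$(4,2,0)$ of $z_3$, so we impose $z_1<4$ and $z_3\ge3$. The lighter variable
$z_2$ keeps the value $4$. The third call prunes nothing.

Observe that $\beta$ falls and then rises. The threshold can also move both
ways, since it may fall when a new phase starts. A pointer that followed
either of them could cross the same values many times. We shall instead charge
our work to $S$, which only falls.

\subsection{Algorithm details}

We have two tasks: to evaluate $\Next$, and to find the keys that exceed the
limit without inspecting the others. For both we cut $[0,d]$ into
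\emph{blocks} of $B=\lfloor\log_2(d+1)\rfloor$ consecutive values, the last
possibly shorter. A subset of a block is stored as a bit mask. With a table of
size $2^B=O(d)$, we find its largest element below a given value in constant
time. This use of small blocks and tables follows Gabow and Tarjan
\cite{gt85}. We keep the last bounds seen for each variable, and three
structures.

\paragraph{The slack.}
We store $c$ in an array, with a mask of the non-zero entries of each block.
Some blocks are \emph{listed}, including all that have a non-zero entry. The
listed blocks are held in a sorted doubly linked list and also in a balanced
search tree, and each has a pointer to its place in the list. Initially all
blocks are listed. When a move changes an entry of an unlisted block, we list
that block, using the tree to find its place. A block that becomes zero stays
listed for the moment.

We evaluate $\Next(v)$ only when $v=d+1$ or $c_v\ne0$. If $c_v\ne0$, the block
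of $v$ is listed. We look in its mask for an entry below $v$ and, if there is
none, walk down the list from the next block. If $v=d+1$, we walk from the top
of the list. The walk unlists each zero block that it meets. It stops at the
first non-zero block, whose mask gives the answer, or at the end of the list.
Listing or unlisting a block takes time $O(B)$. Apart from this, a move or an
evaluation of $\Next$ takes constant time.

\paragraph{The buckets.}
For $b\in[0,d]$ and $w\in K$, the doubly linked list $T[b,w]$ holds the open
variables with maximum $b$ and weight $w$. A table of size $O(N)$ tests
membership of $K$ and gives the rank of each weight, so the buckets form an
array of size $O(kd)$. A \emph{cursor} passes through the pairs $(b,w)$ in
decreasing order, once in the whole branch.

\paragraph{The index.}
If $h\in K$, the variables of the single bucket $T[\alpha,h]$ are also filed
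by their minimum. There is one doubly linked list for each value, and one mask
of the non-empty lists for each block. A block is \emph{occupied} if this mask
is non-zero. The occupied blocks are held in an \emph{unsorted} doubly linked
list. A variable can thus enter or leave the index in constant time.

\medskip
The operation Refile($z$) takes $z$ out of its bucket and out of the index. If
$z$ is still open, it is put in the bucket for its current maximum. If it was
in the index and has returned to the same bucket, it also returns to the index
under its current minimum. The operation Prune($z$) applies the pruning rule
and then Refile($z$). Both take constant time.

Before the first call we compute the weights, using a counter for each
variable. We then build the tables, the slack, the buckets and an empty index.
This takes time $O(N+kd)$. The first call receives an empty list.

{\small
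\begin{tabbing}
xxxxx\=xx\=xx\=xx\=xx\=\kill
{\bf Procedure IncMSO}({\it changed})\\
A1.\>{\bf FOR} each non-neutral $z$ in {\it changed}\\
A2.\>\>{\bf IF} its best value has changed, apply that move to $c$\\
A3.\>\>Refile($z$)\\[2pt]
B1.\>$\alpha:=\Next(d+1)$, \ $h:=c_\alpha$, \ $\theta:=0$\\
B2.\>{\bf IF} $h<0$ {\bf FAIL}\\
B3.\>{\bf IF} $h\in K$\\
B4.\>\>$\beta:=\Next(\alpha)$\\
B5.\>\>{\bf IF} $c_\beta<0$ \ $\theta:=\beta$\\
B6.\>\>{\bf IF} $c_\beta<-h$ \ $\theta:=\beta+1$\\
B7.\>\>{\bf IF} $c_\beta=-h$\\
B8.\>\>\>{\bf IF} $c_{\Next(\beta)}<0$ \ $\theta:=\beta+1$\\[2pt]
C1.\>{\bf WHILE} the cursor is at a pair $(b,w)>(\alpha,h)$\\
C2.\>\>Prune each variable in $T[b,w]$ and advance the cursor\\[2pt]
D1.\>{\bf IF} $h\in K$\\
D2.\>\>{\bf IF} a new phase starts, put $T[\alpha,h]$ in the index and set
$\theta_0:=0$\\
D3.\>\>{\bf IF} $\theta>\theta_0$\\
D4.\>\>\>{\bf IF} $\theta_0>0$ and $\theta-\theta_0\le\alpha-\theta$, visit the
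blocks meeting $[\theta_0,\theta-1]$\\
D5.\>\>\>{\bf ELSE} visit all occupied blocks\\
D6.\>\>\>collect from these blocks the indexed variables with minimum below
$\theta$\\
D7.\>\>\>Prune each of them and set $\theta_0:=\theta$
\end{tabbing}}

Lines D4 and D5 are two ways to find the same variables. The first pays for
the values that the threshold has just passed, and the second for those that
it has yet to pass. We take the cheaper, in the manner of Hopcroft's ``smaller
half'' rule \cite{hopcroft71}. With the masks, line D6 takes constant time for
each block visited and each variable collected.

\begin{lemma}\label{inv}
IncMSO applies Prune only to variables whose key exceeds the limit. After each
successful call, no key exceeds the limit. At that point, if $h\in K$ then the
index holds exactly $T[\alpha,h]$ and $\theta_0=\theta$, and if $h\notin K$
then the index is empty.
\end{lemma}
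\myproof
We use induction on the calls. Lines A1--A3 bring $c$ and the buckets up to
date, and lines B1--B8 compute the limit by Lemma \ref{key}. The buckets
passed by the cursor in earlier calls are still empty, because no variable
moves to a higher bucket. Every variable met at line C2 has a key above the
limit. After pruning it is no longer open, or its key is at most the limit. So
when the loop ends, all buckets above $(\alpha,h)$ are empty. Any remaining
key above the limit belongs to a member of $T[\alpha,h]$ with minimum below
$\theta$.

Suppose that the call starts a phase. The bucket indexed in the previous
phase, if any, is above $(\alpha,h)$ by Lemma \ref{mono}. It has been emptied,
and with it the index. If $h\in K$, line D2 then fills the index with
$T[\alpha,h]$ and sets $\theta_0=0$.

Suppose instead that the call continues a phase. If $h\notin K$ the index
stays empty. If $h\in K$, no variable has joined $T[\alpha,h]$ since the
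previous call, as all higher buckets were empty. The index therefore still
holds exactly this bucket. By induction, its members have minimum at least
$\theta_0$.

In both cases, when line D3 is reached all indexed minimums are at least
$\theta_0$, and $\theta\ge\theta_0$ by Lemma \ref{mono}. If $\theta=\theta_0$
there is nothing to prune. Otherwise either of lines D4 and D5 visits every
block containing an indexed minimum below $\theta$. Lines D6 and D7 then prune
exactly the remaining variables whose key exceeds the limit. \myqed

\subsection{Theoretical properties}

Two costs need an amortised argument. The first is that of listing and
unlisting blocks.

\begin{lemma}\label{unlist}
Each block is unlisted at most $k+1$ times down a branch.
\end{lemma}
\myproof
Whenever IncMSO evaluates $\Next(v)$, we have $S(v)\in K\cup\{0\}$. Indeed
$S(d+1)=0$ at line B1, $S(\alpha)=h\in K$ at line B4, and
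$S(\beta)=h+c_\beta=0$ at line B8.

Suppose that this evaluation unlists the block $[i,j]$. Then $j<v$, and
$c_u=0$ for all $u\in[i,v-1]$. So $S$ is constant on $[i,j+1]$ and equal to
$S(v)$. Call this constant the \emph{level} of the unlisting.

Before the block can be unlisted again it must be listed again. This takes a
move $(w,b,a)$ with $a<b$ that has $a$ or $b$ in $[i,j]$. By Lemma \ref{mono}
the move lowers both $S(a+1)$ and $S(b)$, and at least one of $a+1$ and $b$
lies in $[i,j+1]$. Since no value of $S$ ever rises, the next unlisting has a
strictly lower level. There are at most $k+1$ levels. \myqed

The second cost is that of visiting blocks at lines D4 and D5. Call a
successful call a \emph{rise} if it reaches line D3 with $0<\theta_0<\theta$.

\begin{lemma}\label{half}
The sum of $\min(\theta-\theta_0,\alpha-\theta)$ over the rises of a branch is
at most $q+k(d+1)\log_2(d+1)$.
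\end{lemma}
\myproof
For $w\in K$, a \emph{$w$-run} is a maximal interval of $[0,d]$ on which
$S\ge w$. Let $f(\ell)=\ell\log_2\ell$ with $f(0)=0$, and let
\[
\Phi=\sum_{w\in K}\ \sum_{R\text{ a $w$-run}}f(|R|).
\]
On the non-negative integers $f$ is non-decreasing, and
\begin{equation}\label{split}
f(p+r)-f(p)-f(r)\ge\min(p,r).
\end{equation}
This is trivial if $p$ or $r$ is zero. Otherwise the left side is
$p\log_2\frac{p+r}{p}+r\log_2\frac{p+r}{r}$, where both logarithms are
positive and the one multiplying $\min(p,r)$ is at least $1$. It follows that
$0\le\Phi\le kf(d+1)$. As $S$ only falls, each $w$-run at a later time lies
inside a $w$-run at any earlier time. By (\ref{split}), the later runs inside
an earlier run together contribute no more than it did. So $\Phi$ never
increases.

Consider a rise. The previous call is in the same phase and had threshold
$\theta_0$. Let $\beta_0$ be the value of $\beta$ at that call. Both
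thresholds are positive. By Lemma \ref{key}, $c_{\beta_0}$ was negative then
and $c_\beta$ is negative now, and
\[
\theta_0\in\{\beta_0,\beta_0+1\},\qquad\theta\in\{\beta,\beta+1\}.
\]
In particular $\beta\ge\theta-1\ge\theta_0\ge\beta_0$. Put $p=\beta-\beta_0$
and $r=\alpha-\beta$.

At the present call $S=h$ on $[\beta+1,\alpha]$, while $S(\alpha+1)=0$ and
$S(\beta)=h+c_\beta$ are both below $h$. So $[\beta+1,\alpha]$ is an $h$-run,
of length $r$. For the same reason $[\beta_0+1,\alpha]$ was an $h$-run at the
previous call, of length $p+r$. The other $h$-runs now inside it have total
length at most $p$, so they contribute at most $f(p)$. By (\ref{split}),
$\Phi$ has fallen by at least $\min(p,r)$ between the two calls.

Since $\theta-\theta_0\le p+1$ and $\alpha-\theta\le r$, the term for this
rise is at most one more than the fall in $\Phi$. There are at most $q$ rises,
and the falls add up to at most $kf(d+1)$. \myqed

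\begin{theorem}\label{main}
For any vectors of total length $N$ over $[0,d]$, all the calls to IncMSO on a
branch with $q$ bound changes take total time $O(N+kd+q)$, including set-up,
and space $O(N+kd)$. If no variable is repeated within a vector, the time is
$O(N+d+q)$.
\end{theorem}
\myproof
Set-up and space are $O(N+kd)$. There are at most $q+1$ calls, and their lists
have total length at most $q$.

There are $O(d/B)$ blocks. After set-up, a block is listed only if it has been
unlisted. By Lemma \ref{unlist}, all listing and unlisting takes time
$O((k+1)(d/B)B)=O(kd)$. The rest of lines A1--B8 takes time $O(q+1)$.

By Lemma \ref{inv}, each Prune makes a bound change, so all of them take time
$O(q)$. The cursor advances $O(kd)$ times. This accounts for lines C1, C2 and
D7, and for the variables collected at line D6.

A variable $z$ is put in the index at line D2 only in the phase whose pair is
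$(\max(z),w(z))$. This happens at most once for each value that $\max(z)$
takes, so line D2 handles at most $N+q$ variables in all. In each phase, at
most one call passes the test at line D3 with $\theta_0=0$. The indexed bucket
does not grow within a phase, so this call visits no more blocks than line D2
handled variables. These calls thus cost $O(N+q)$.

Every other call that visits blocks is a rise. Line D4 visits at most
$2+(\theta-\theta_0)/B$ blocks. At line D5, an occupied block that lies wholly
below $\theta$ contains the minimum of a variable about to be pruned, and we
charge the visit to that Prune. Any other occupied block contains a value at
least $\theta$ and also an indexed minimum, which is below $\alpha$. It
therefore meets $[\theta,\alpha]$, and there are at most $2+(\alpha-\theta)/B$
such blocks. By the test at line D4, the uncharged visits of a rise number at
most
\[ 2+\min(\theta-\theta_0,\alpha-\theta)/B. \]
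By Lemma \ref{half}, and since $\log_2(d+1)\le2B$, they add up to $O(q+kd)$.
\myqed

Reading the vectors, and receiving or making the changes, already takes time
$\Omega(N+q)$. The bound is therefore optimal when $kd=O(N+q)$. This includes
non-repeating vectors with $d=O(N)$, the case for which the linear algorithm
of \cite{fhkmw03} was designed.

\begin{theorem}\label{correct}
For any vectors, with any sharing and repetition of variables, each call to
IncMSO on a branch enforces GAC on $\vec x\mleq\vec y$.
\end{theorem}
\myproof
The call fails iff $c<0$, which by Lemma \ref{support} holds iff the
constraint is unsatisfiable. Otherwise it removes values only by the pruning
rule, and so removes only unsupported values. By Lemma \ref{inv} no key
exceeds the limit afterwards, so every remaining value is supported. \myqed

When $kd$ is large, other data structures are preferable. For a single call we
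need neither the factor $k$ nor the sorting used in \cite{fhkmw03,fhkmw09}.

\begin{theorem}\label{once}
For any vectors, GAC can be enforced from scratch in deterministic time
$O(N+d)$. For arbitrary word-sized values, it can be enforced in expected time
$O(N)$ and space $O(N)$.
\end{theorem}
\myproof
The slack has at most $N$ non-zero entries. We accumulate them in an array or
in a hash table. Three scans find the leading three, which determine failure
and the limit by Lemmas \ref{support} and \ref{key}. We then test and prune
each variable in constant time. \myqed

Theorem \ref{main} amortises over one branch. After backtracking, the work
counted in the term $kd$ may have to be done again. The next result holds over
a whole search tree. Here the solver also reports bounds that it restores, and
each restoration counts as a change.

We use a theorem of Thorup \cite{thorup07}. Let $s\ge1$ be non-decreasing. If
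up to $n$ word-sized keys can be sorted in time $s(n)$ per key, then there is
a priority queue on up to $n$ keys that finds the extreme key in constant
time, and inserts and deletes in time $O(s(n))$. A randomised sorting
algorithm gives expected bounds. By Han and Thorup \cite{ht02}, we may take
$s(n)=O(\sqrt{\log\log n})$ in expectation.

\begin{theorem}\label{tree}
For any vectors with word-sized values, GAC can be maintained under arbitrary
backtracking within either of the following bounds.
\begin{enumerate}
\item[(a)] After $O(N\log N)$ set-up, a call that receives and makes $j$
changes in all takes deterministic worst-case time $O((j+1)\log N)$.
\item[(b)] If up to $n$ word-sized keys can be sorted in expected time $s(n)$
per key, then set-up and $q$ changes take expected time $O((N+q)\,s(N))$.
\end{enumerate}
\end{theorem}
\myproof
We keep the non-zero entries of $c$ in a dictionary, their positions in one
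priority queue, and the keys of the open variables in another. Each structure
has at most $N$ items. A change in either direction alters at most two entries
of $c$ and one key. The three leading entries of $c$ are found by deleting and
reinserting at most two positions. They determine failure and the limit. While
the largest key exceeds the limit, we apply the pruning rule to its variable
and update or delete the key. Each such step makes a bound change. This
enforces GAC by Lemmas \ref{support} and \ref{key}, with $O(N)$ operations on
the structures for set-up and $O(j+1)$ for a call.

Balanced search trees give (a). For (b) we use hash tables and Thorup's
queues. As a key has three components, we keep one queue of the distinct
maximums, one queue of the distinct weights for each maximum, and one queue of
the minimums for each pair of maximum and weight. Hash tables locate these
queues and their items. An operation on a key then touches at most three
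queues. \myqed

Part (b) has a converse, which holds even without backtracking and under the
restrictions of \cite{fhkmw03}.

\begin{theorem}\label{lower}
Consider disjoint and non-repeating vectors whose domains have two values
each, and let $t\ge1$ be non-decreasing. If GAC can be maintained down a
branch in expected time $O((N+q)\,t(N))$ for word-sized values, then $N$
word-sized keys can be sorted in expected time $O(N\,t(N))$. An algorithm that
accesses values only by comparing them needs $\Omega(N\log N)$ comparisons on
some branch with $q\le N$.
\end{theorem}
\myproof
Let $a_1,\ldots,a_r$ be distinct positive integers. Take
$x_i\in\{0,2a_i+1\}$ and $y_i\in\{0,2a_i\}$ for $i\in[1,r]$. We keep the
invariant that, before each call, every index is either \emph{live}, with both
domains intact, or has $x_i=y_i=0$.

Let $i$ be the live index with the largest $a_i$. The value $2a_i+1$ of $x_i$
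exceeds every value available to $\vec y$, so it is unsupported. For any other
live $j$, the value $2a_j+1$ of $x_j$ is supported by $y_i=2a_i$ with all
other variables zero. All remaining values are supported by assignments in
which $\vec x$ is zero. The call therefore makes exactly one bound change, and
this identifies $i$. We output $a_i$, set $y_i=0$ and call again. The branch
has $2r$ variables and $2r$ changes, and it outputs the $a_i$ in decreasing
order.

A comparison of two values is decided by at most one comparison of two of the
$a_i$. Sorting needs $\log_2r!$ comparisons, which gives the second claim.

For the first, we group equal keys by hashing and keep one of each. We split
these into a constant number of sets of size at most $N/2$, so that keys in
the same set share their two leading bits. Deleting those bits and adding $1$
gives distinct positive integers $a_i$ for which $2a_i+1$ fits in a word. We
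sort each set as above, restore the keys, and merge the results in linear
time. \myqed

Thus the term $kd$ can be dropped from Theorem \ref{main}, in expected time,
if and only if word-sized integers can be sorted in linear expected time. To
our knowledge the latter is open for general word size. The logarithm in
Theorem \ref{tree}(a) is optimal among comparison algorithms, since that
algorithm only compares values once $z\ge\beta+1$ is read as $z>\beta$.

\section{Alternative approaches}

\subsection{Arithmetic constraint}

A multiset ordering can be written as an inequality between sums of powers, an
idea credited to Barbara Smith in \cite{fhkmw03}. For long linear constraints,
Harvey and Schimpf \cite{hs02} maintain the slack incrementally and use a heap
to find the variables whose range exceeds it. The proof of Theorem \ref{tree}
follows their scheme. Applied directly to the sums of powers, it would need
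numbers of order $d\log N$ bits. Lemma \ref{key} replaces these numbers by
triples of words, and Theorem \ref{main} removes the heap.

\subsection{Decomposition}

The algorithms of \cite{fhkmw03,fhkmw09} can be applied to arbitrary vectors
by giving each occurrence of a variable its own copy, and posting equalities
between the copies. This loses pruning.

\begin{theorem}
With repeated variables, GAC on $\vec x\mleq\vec y$ is strictly stronger than
GAC on each constraint of the decomposition into copies.
\end{theorem}
\myproof
A solution of the constraint gives a solution of the decomposition, so GAC on
the constraint is at least as strong. For strictness, take
$\la z,z\ra\mleq\la1,0\ra$ with $z\in\{0,1\}$. The value $1$ is unsupported.
In the decomposition, either copy can take $1$ in the ordering while the other
takes $0$, and the equality prunes nothing. \myqed

\section{Conclusions}

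GAC on a multiset ordering constraint does not need disjoint or non-repeating
vectors, and it does not need a pass over the variables at each call. A branch
with $q$ bound changes can be propagated in time $O(N+kd+q)$, which is
$O(N+d+q)$ when no variable is repeated within a vector. If the time may not
depend on the range of the values, the expected amortised cost of a change is
that of integer sorting per key. These results are theoretical, and we have
not implemented the algorithms. We leave open whether the factor $k$ can be
removed from Theorem \ref{main}.

\begin{thebibliography}{9}

\bibitem{bl09}
S.~Bouveret and M.~Lema\^{\i}tre.
Computing leximin-optimal solutions in constraint networks.
{\em Artificial Intelligence}, 173(2):343--364, 2009.

\bibitem{cb02}
M.~Carlsson and N.~Beldiceanu.
Revisiting the lexicographic ordering constraint.
Technical Report T2002-17, Swedish Institute of Computer Science, 2002.

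\bibitem{fhkmw03}
A.~Frisch, B.~Hnich, Z.~Kiziltan, I.~Miguel and T.~Walsh.
Multiset ordering constraints.
In {\em Proc. of IJCAI'03}, 2003. arXiv:0905.3769.

\bibitem{fhkmw09}
A.~Frisch, B.~Hnich, Z.~Kiziltan, I.~Miguel and T.~Walsh.
Filtering algorithms for the multiset ordering constraint.
{\em Artificial Intelligence}, 173(2):299--328, 2009. arXiv:0903.0460.

\bibitem{gt85}
H.~Gabow and R.~Tarjan.
A linear-time algorithm for a special case of disjoint set union.
{\em Journal of Computer and System Sciences}, 30(2):209--221, 1985.

\bibitem{ht02}
Y.~Han and M.~Thorup.
Integer sorting in $O(n\sqrt{\log\log n})$ expected time and linear space.
In {\em Proc. of FOCS'02}, pp 135--144, 2002.

\bibitem{hs02}
W.~Harvey and J.~Schimpf.
Bounds consistency techniques for long linear constraints.
In {\em Proc. of the TRICS Workshop at CP-2002}, 2002.

\bibitem{hopcroft71}
J.~Hopcroft.
An $n\log n$ algorithm for minimizing states in a finite automaton.
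In {\em Theory of Machines and Computations}, pp 189--196. Academic Press,
1971.

\bibitem{thorup07}
M.~Thorup.
Equivalence between priority queues and sorting.
{\em Journal of the ACM}, 54(6), Article 28, 2007.

\end{thebibliography}

\end{document}
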